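\documentclass[aps,pre,onecolumn,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}

\title{Exact disentangling in changing environments: large sparse systems, stiff traps, and hidden diffusivities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Particles that share a fluctuating diffusion coefficient become statistically dependent even when they exert no forces on each other. Here, we prove that, in large systems, stationary data separate this dependence from genuine non-linear interactions. We consider $N$ overdamped particles in traps of even degree $d\ge4$, coupled by a sparse polynomial potential of lower degree with bounded coefficients. The shared diffusion coefficient is a hidden stationary process between two positive bounds, with arbitrary time scales, memory, and feedback. When $N$ exceeds a threshold that depends only on the bounds of the model, the stationary distribution determines both the potential and the effective inhomogeneous medium exactly, up to the unit of time. Furthermore, $n\gtrsim\log N$ independent snapshots give the couplings with a squared error per particle of order $\log N/n$. This rate cannot be improved even for a constant, known environment. An approximate identification holds for smooth, sparse interactions that grow more slowly than the traps. Finally, we show that the condition on $N$ cannot be dropped, unless the environment is restricted. If it is a finite-state Markov chain, polynomial potentials with a positive leading form are identifiable at every size.
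\end{abstract}

\maketitle

\section{Introduction}

Measurements on a living or soft system rarely include its surroundings. Two molecules in the same cell, or two neurons under the same stimulus, can be strongly correlated without acting on each other \cite{hilfinger}. Couplings inferred from such data \cite{schneidman} may therefore mix internal forces with the effects of a common environment.

Nicoletti and Busiello isolated this problem in a minimal setting, where overdamped particles share a diffusion coefficient that changes in time \cite{prl}. For linear forces and slow switching, they found that the mutual information splits into an internal and an environmental term. They also asked whether couplings induced by an environment can, in general, be told apart from internal ones. In Ref.~\cite{pre} they identified two obstacles. Non-linear interactions add an interference term to the mutual information, which can mask the other two. Moreover, at stationarity a changing environment acts as an inhomogeneous medium, that is, as an unknown function of all the coordinates. Interference has since been found for active environments and for anisotropic noise \cite{active,marchetti}.

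These findings leave open whether the full stationary distribution contains the answer, and the results on inverse problems that we know of do not settle it. Gradient or suitably sparse drifts can be recovered from a stationary distribution when the diffusion coefficient is known \cite{liu,schwank}. An unknown constant diffusion coefficient can be recovered, together with a gradient drift, from transient distributions \cite{guan}. When the drift and a space-dependent diffusion coefficient are both unknown, the stationary problem is in general ill posed \cite{liu}. Algorithms for sparse graphical models \cite{vuffray,klivans} rely on a Boltzmann form, which a changing environment destroys.

Here, we show that the answer is positive for large, sparse systems whose single-particle traps are stiffer than harmonic and dominate the interactions at large displacements. We need no separation of time scales, no weak-coupling assumption, and no model of the environment besides an upper and a lower bound. Two observations drive the proof. Harmonic functions do not feel a shared diffusion coefficient, so they give linear equations for the forces that hold in every environment. Then, the most displaced particles of a snapshot act as a fast thermometer, which removes all spurious solutions of these equations.

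First, we use this thermometer to identify smooth interactions, with an error that vanishes as the system grows. Then, for polynomial potentials, we make the identification exact above a finite size, and we obtain an estimator with the optimal rate. Finally, we turn to small systems. There, a medium can imitate an interaction exactly, whereas a finite-state Markov environment cannot imitate a confining polynomial one.

\section{Effective-medium approach}

Consider $N$ particles on the line that obey the It\^o equations
\begin{equation}
\dot x_\mu=-\partial_\mu V(x)+\sqrt{2D(t)}\,\xi_\mu(t),\qquad \mu=1,\dots,N,
\label{eq:langevin}
\end{equation}
with independent white noises $\xi_\mu$. The environment $D(t)$ is any non-anticipating process with values in $[D_-,D_+]$, where $0<D_-\le D_+<\infty$, such that the pair $(x,D)$ is stationary. It need not be Markovian, and it may respond to the particles.

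Let $p$ be the distribution of $x(t)$. We write $\av{\cdot}$ for averages over $p$, and $\|\cdot\|$ for the norm of $L^2(p)$. As in Ref.~\cite{pre}, we marginalize over the environment. With $\hat D(x)=\mathbb E[D(t)\,|\,x(t)=x]$, It\^o's formula gives
\begin{equation}
\av{\nabla V\cdot\nabla f}=\av{\hat D\,\Delta f}
\label{eq:fp}
\end{equation}
for every smooth $f$ with compact support. Equivalently, $\av{\mathcal Lf}=0$ with $\mathcal L=\hat D\Delta-\nabla V\cdot\nabla$. We call $p$ a \emph{steady state} of $V$ whenever Eq.~\eqref{eq:fp} holds for some measurable \emph{medium} $\hat D$ with values in $[D_-,D_+]$. Multiplying $V$ and $\hat D$ by the same number only changes the unit of time, so this factor can never be inferred from $p$.

Stationarity conditions such as Eq.~\eqref{eq:fp} are a classical basis for estimation \cite{hansen,hyvarinen}. Here the right-hand side contains an unknown function of $N$ variables. However, Eq.~\eqref{eq:fp} extends to polynomials by Lemma~\ref{lem:tails} below, and hence
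\begin{equation}
\av{\nabla V\cdot\nabla h}=0\qquad\text{for every polynomial $h$ with }\Delta h=0 .
\label{eq:harmonic}
\end{equation}
Harmonic test functions play a similar role in inverse potential theory \cite{isakov}. The difficulty is to show that Eq.~\eqref{eq:harmonic} has no spurious solutions.

We fix an even $d\ge4$, an integer $k\ge2$, and $\Lambda\ge1$, and we consider potentials
\begin{equation}
V(x)=\sum_\mu a_\mu x_\mu^d+\sum_A\phi_A(x_A),\qquad \Lambda^{-1}\le a_\mu\le\Lambda .
\label{eq:potential}
\end{equation}
Each term $\phi_A$ involves at most $d$ particles, possibly only one, and each particle enters at most $k$ terms. Neither the terms nor the network that they form is known.

In the \emph{smooth class} $\mathcal S$, each $\phi_A$ is $C^4$ and its derivatives of orders one to four are bounded by $\Lambda(1+|x_A|)^{d-2}$.

For the polynomial class, let $\mathcal P$ be the linear span of the traps $x_\mu^d$ and of all monomials of degree $1$ to $d-1$. A polynomial is \emph{$k$-sparse} if each variable occurs in at most $k$ of its monomials. The \emph{polynomial class} $\mathcal V$ consists of the $k$-sparse $V\in\mathcal P$ with coefficients in $[-\Lambda,\Lambda]$ and $a_\mu\ge\Lambda^{-1}$. Up to enlarging $\Lambda$, it is contained in $\mathcal S$. For $d=4$, it includes $\phi^4$ models on any graph of bounded degree, such as networks built from the bistable potential of Ref.~\cite{pre}. For $d\ge6$, it includes the couplings $x_\mu^2x_\nu^2$.

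Throughout, a \emph{constant} depends only on $(d,k,\Lambda,D_-,D_+)$, and $C$ is a constant that may change from line to line. Further dependencies are shown as subscripts. Our main result is the following.

\begin{theorem}\label{thm:exact}
There is a constant $N_0$ with the following property. Let $N\ge N_0$, and let $p$ be a steady state of $V\in\mathcal V$ with medium $\hat D$.
\begin{enumerate}
\item[(a)] The multiples of $V$ are the only $k$-sparse elements of $\mathcal P$ that satisfy Eq.~\eqref{eq:harmonic}.
\item[(b)] If $p$ also satisfies Eq.~\eqref{eq:fp} with a $k$-sparse $V'\in\mathcal P$ and a bounded $\hat D'$, then $V'=cV$ and, $p$-almost everywhere, $\hat D'=c\hat D$, for some number $c$.
\end{enumerate}
\end{theorem}

In particular, $p$ determines the network of interactions. It also determines $V/\langle\hat D\rangle$, and thus every mutual information that the particles would have if the environment were frozen at its mean. In the slow-jumps limit, $p\propto\sum_i\pi_iZ_i^{-1}e^{-V/D_i}$. Once $V$ is known, the linear independence of exponentials fixes the distinct values $D_i$ and their weights $\pi_i$. Hence, under the assumptions of Theorem~\ref{thm:exact}, the environmental, internal, and interference terms of Ref.~\cite{pre} are separately determined by $p$.

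\section{Steady states: tails and bounds}

We first need bounds that are uniform in the size of the system and in the environment. We use a standard Lyapunov argument. Suppose that $F$ is smooth and tends to $+\infty$ at infinity. Then, for a number $c\ge0$ and a function $G\ge0$,
\begin{equation}
\mathcal LF\le c-G\quad\Longrightarrow\quad\av{G}\le c .
\label{eq:lyapunov}
\end{equation}
Indeed, let $\chi$ be smooth, concave, equal to the identity below $R$, and constant above $2R$. Equation~\eqref{eq:fp} gives $0=\av{\mathcal L\chi(F)}\le\av{\chi'(F)(c-G)}$, and we let $R\to\infty$.

The next lemma is a non-equilibrium analogue of Ruelle's estimates for unbounded spins \cite{ruelle}.

\begin{lemma}\label{lem:tails}
There is a constant $\gamma>0$ such that, for every steady state of $V\in\mathcal S$ and every non-empty set $B$ of particles,
\[
\av{\exp\Big(\gamma\sum_{\mu\in B}x_\mu^d\Big)}\le e^{C|B|}.
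\]
\end{lemma}

\begin{proof}
Set $\Gamma_{\mu\nu}=1$ if $\mu=\nu$ or if both particles enter a common term, and $\Gamma_{\mu\nu}=0$ otherwise. This matrix is symmetric, with row sums at most $\kappa=kd+1$. We have
\[
\partial_\mu V=d\,a_\mu x_\mu^{d-1}+r_\mu,\qquad r_\mu^2\le C\Big(1+\sum_\nu\Gamma_{\mu\nu}x_\nu^{2d-4}\Big).
\]
Let $b_\mu=\mathbf 1_{\mu\in B}+1/N$ and $\lambda=\sum_{j\ge0}(\Gamma/2\kappa)^jb$. Then $b_\mu\le\lambda_\mu\le4$, $\sum_\mu\lambda_\mu\le4|B|$, and $\Gamma\lambda\le2\kappa\lambda$. The last property gives $\sum_\mu\lambda_\mu r_\mu^2\le C\sum_\mu\lambda_\mu(1+x_\mu^{2d-4})$.

Take $\Psi=\sum_\mu\lambda_\mu x_\mu^d$, $\gamma=1/(16\Lambda D_+)$, and $F=e^{\gamma\Psi}$. Since $d\,|x_\mu|^{d-1}|r_\mu|\le d^2x_\mu^{2d-2}/(4\Lambda)+\Lambda r_\mu^2$, we find
\begin{align*}
\frac{\mathcal LF}{\gamma F}
&=\sum_\mu\lambda_\mu\Big[-d\,x_\mu^{d-1}\partial_\mu V+\hat D\,d(d-1)x_\mu^{d-2}+\hat D\gamma\lambda_\mu d^2x_\mu^{2d-2}\Big]\\
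&\le\sum_\mu\lambda_\mu\Big[-\frac{d^2}{2\Lambda}x_\mu^{2d-2}+C\big(1+x_\mu^{2d-4}\big)\Big]\le C|B|-\Psi .
\end{align*}
Thus $\mathcal LF\le\gamma(e^{C|B|}-F)$, and Eq.~\eqref{eq:lyapunov} concludes the proof.
\end{proof}

By smoothing and truncation, Eq.~\eqref{eq:fp} now holds for all $C^2$ functions that grow polynomially together with their first two derivatives. For a polynomial $P$, let $|P|_1$ and $|P|_2$ be the $\ell^1$ and $\ell^2$ norms of its vector of coefficients. By H\"older's inequality,
\begin{equation}
\|P\|_{L^q(p)}\le C_{q,\deg P}\,|P|_1\qquad(q<\infty).
\label{eq:moments}
\end{equation}

We now introduce the thermometer. For a set $B$ of $K$ particles and $s\ge1$, define
\[
Z(s)=\frac1K\sum_{\mu\in B}e^{sx_\mu},\qquad \Theta=\frac{\log Z(s)}{s^2},\qquad q_\mu=\frac{e^{sx_\mu}}{KZ(s)},\qquad\sigma=s^{d/(d-1)} .
\]
The weights $q_\mu$ sum to one over $B$, and
\begin{equation}
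\partial_\mu\Theta=\frac{q_\mu}{s},\qquad\Delta\Theta=1-\sum_{\mu\in B}q_\mu^2 .
\label{eq:theta}
\end{equation}
For large $K$, the noise raises $\Theta$ at a rate close to $D(t)$. Yet, in stiff traps, $\Theta$ stays small when $s$ is large. The drift $\nabla V\cdot\nabla\Theta$ must therefore balance $D(t)$ almost at once. Crucially, this drift is carried by strongly displaced particles, and it is thus insensitive to the interactions.

To make this precise, we call $y_\mu$ an \emph{envelope} if it is the maximum of $1$ and of at most $2kd+1$ of the variables $|x_\nu|$. By Lemma~\ref{lem:tails}, $\langle e^{\gamma y_\mu^d}\rangle\le C$. We also set
\[
Y=\log\Big(\frac1K\sum_{\mu\in B}e^{\gamma x_\mu^d/2}\Big)\ge0,\qquad\text{so that}\quad\av{e^Y}\le C .
\]

\begin{lemma}\label{lem:theta}
For every steady state of $V\in\mathcal S$, all envelopes $y_\mu$, and $1\le j\le d$,
\[
|\Theta|\le\frac{C\sigma+Y}{s^2},\qquad
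\Big\|\sum_{\mu\in B}q_\mu^2\Big\|\le CK^{-1/6}e^{C\sigma},\qquad
\Big\|\sum_{\mu\in B}y_\mu^{\,j}\,\partial_\mu\Theta\Big\|\le C\sigma^{(j+1-d)/d}.
\]
In particular, $\|\Theta\|\le C\sigma^{-(d-2)/d}$.
\end{lemma}

\begin{proof}
Young's inequality gives $2s|x|\le\gamma x^d/2+C\sigma$, so $\log Z(t)\le C\sigma+Y$ for $|t|\le2s$. Since $Z(s)Z(-s)\ge1$, the first bound follows. Moreover,
\[
K\sum_\mu q_\mu^2=Z(2s)/Z(s)^2\le e^{C\sigma+3Y}.
\]
As $\sum q_\mu^2\le1$, we have $(\sum q_\mu^2)^2\le(\sum q_\mu^2)^{1/3}\le K^{-1/3}e^{C\sigma+Y}$, which gives the second bound.

For the third, let $Y'=\log(K^{-1}\sum_\mu e^{\gamma y_\mu^d})\ge0$, for which $\langle e^{Y'}\rangle\le C$. Two applications of Jensen's inequality give
\[
\gamma\sum_\mu q_\mu y_\mu^d\le Y'+\sum_\mu q_\mu\log(Kq_\mu)\le Y'+\log\Big(K\sum_\mu q_\mu^2\Big)\le Y'+3Y+C\sigma .
\]
Hence $\sum q_\mu y_\mu^j\le(\sum q_\mu y_\mu^d)^{j/d}$ has norm at most $C\sigma^{j/d}$. We finally divide by $s=\sigma^{(d-1)/d}$.
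\end{proof}

\section{Disentangling with smooth interactions}

Let us start with the smooth class, where the mechanism is easiest to see.

\begin{theorem}\label{thm:smooth}
Let $N\ge2$, and let $p$ be a steady state of both $V\in\mathcal S$ and $V'\in\mathcal S$, possibly with different media. Then, for some $c\in[\Lambda^{-2},\Lambda^2]$,
\[
\frac1N\av{|\nabla V'-c\nabla V|^2}\le\frac{C}{(\log N)^{1/d}} .
\]
\end{theorem}

\begin{proof}
The ratios $a'_\mu/a_\mu$ lie in $[\Lambda^{-2},\Lambda^2]$. By the pigeonhole principle, there are a number $c$ in this interval and a set $B$ of $K\ge\sqrt N/2$ particles on which $|a'_\mu-ca_\mu|\le C/\sqrt N$. Put $U=V'-cV$, $R=\hat D'-c\hat D$, and $g=\Delta U/N$. Then $|R|\le C$ and $\av{\nabla U\cdot\nabla f}=\av{R\,\Delta f}$.

The choice $f=U$ shows that the quantity to be bounded is $\av{Rg}$. The choice $f=\Theta g$ gives, by Eq.~\eqref{eq:theta},
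\[
\av{Rg}=\av{g\,\nabla U\cdot\nabla\Theta}+\av{\Theta\,(\nabla U\cdot\nabla g-R\,\Delta g)}+\Big\langle Rg\sum_\mu q_\mu^2\Big\rangle-2\av{R\,\nabla\Theta\cdot\nabla g}.
\]
Sparsity and Lemma~\ref{lem:tails} bound the norms of $g$, $\Delta g$, and $\nabla U\cdot\nabla g$ by $C$. They also give $\|\nabla g\|\le C/\sqrt N$, while $|\nabla\Theta|\le1$. For $\mu\in B$ and suitable envelopes,
\[
|\partial_\mu U|\le Cy_\mu^{d-2}+CN^{-1/2}y_\mu^{d-1}.
\]
Lemma~\ref{lem:theta} therefore yields $|\av{Rg}|\le C\sigma^{-1/d}+CN^{-1/12}e^{C\sigma}$. We take $\sigma$ equal to a small constant times $\log N$. If this is less than one, then $N\le C$ and the claim is trivial.
\end{proof}

\section{Exact disentangling in polynomial potentials}

The error in Theorem~\ref{thm:smooth} does not shrink when $V'$ is close to $cV$, because $\Delta\Theta$ is only approximately one. We now replace $\Theta$ with polynomials that obey exact identities. Every error then becomes proportional to the difference of the potentials, which forces this difference to vanish.

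\subsection{Polynomial thermometers}

\begin{lemma}\label{lem:poly}
For every $\varepsilon\in(0,1)$ there are an integer $K$ and polynomials $T_0=1,T_1,\dots,T_{d/2}$ in $K$ variables, depending only on $\varepsilon$ and on the constants, such that $\Delta T_j=T_{j-1}$ for $j\ge1$. When they are evaluated on any set $B$ of $K$ particles, in any steady state of any $V\in\mathcal S$,
\begin{equation}
\|T_j\|\le\varepsilon,\qquad\Big\|\sum_{\mu\in B}P_\mu\,\partial_\mu T_j\Big\|\le\varepsilon\max_{\mu\in B}|P_\mu|_1\qquad(j\ge1)
\label{eq:T}
\end{equation}
for all polynomials $P_\mu$ of degree at most $d-2$ in the $N$ variables.
\end{lemma}

\begin{proof}
By convexity, it suffices to treat the case in which each $P_\mu$ is a signed monomial. Thus we need to bound $\|T_j\|$ and $\|\sum y_\mu^{d-2}|\partial_\mu T_j|\,\|$ by $\varepsilon$, for arbitrary envelopes.

\emph{A typical event.} Put $v_\mu=e^{\gamma x_\mu^d/2}\ge1$. By Lemma~\ref{lem:tails}, there is a constant $A$ with $\langle\prod_{\mu\in B'}v_\mu^2\rangle\le A^{|B'|}$ for all $B'\subset B$. Let $\mathcal G$ be the event $e^Y\le4A$. The probability that some $v_\mu$ exceeds $K^{2/3}$ is at most $AK^{-1/3}$. If none does, then
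\[
\prod_{\mu\in B}(1+K^{-2/3}v_\mu)\ge\exp(K^{1/3}e^Y/2).
\]
The mean of this product is at most $\exp(AK^{1/3})$. By Markov's inequality, $p(\mathcal G^c)\le AK^{-1/3}+\exp(-AK^{1/3})$, which vanishes as $K\to\infty$. Using Lemma~\ref{lem:theta}, we fix $s$ so large that, for every $K$,
\[
|\Theta|\le\varepsilon/4\ \text{ on }\mathcal G,\qquad\Big\|\sum_\mu y_\mu^{d-2}\partial_\mu\Theta\Big\|\le\varepsilon/4 .
\]

\emph{Polynomial approximation.} Let $m_r=K^{-1}\sum_{\mu\in B}x_\mu^r$, with $m_0=1$. On a polynomial $F$ in $m_1,m_2,\dots$, the chain rule gives $\Delta F=\mathcal DF+K^{-1}\mathcal QF$, where
\[
\mathcal D=\sum_{r\ge2}r(r-1)m_{r-2}\frac{\partial}{\partial m_r},\qquad
\mathcal Q=\sum_{r,r'\ge1}rr'm_{r+r'-2}\frac{\partial^2}{\partial m_r\partial m_{r'}} .
\]
Consider the entire function
\[
\omega(z)=e^{-z^2m_2/2}Z(z)=e^{-z^2m_2/2}\sum_{r\ge0}\frac{m_rz^r}{r!}.
\]
Since $\mathcal Dm_2=2$ and $\mathcal DZ=z^2Z$, every Taylor coefficient of $\omega$ is a polynomial in the $m_r$ annihilated by $\mathcal D$. Let $\omega_M$ be the Taylor polynomial of degree $M$, evaluated at $z=s$.

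On $\mathcal G$, for complex $|z|\le2s$, we have $|\omega|\le C_s$ and $|\partial_\mu\omega|\le C_se^{2s|x_\mu|}/K$. By Cauchy's estimates, $\omega_M-\omega(s)$ obeys the same two bounds multiplied by $2^{-M}$. Moreover, on $\mathcal G$ the number $\omega(s)$ stays in a compact subinterval of $(0,\infty)$ that does not depend on $K$, and $\Theta=m_2/2+s^{-2}\log\omega(s)$. Let $S$ be a polynomial that approximates the logarithm in the $C^1$ norm on a neighborhood of this interval, and define
\[
T=m_2/2+s^{-2}S(\omega_M),\qquad\text{so that}\quad\mathcal DT=1 .
\]
Given $\varepsilon'>0$, we can choose $S$ and $M$, independently of $K$, such that on $\mathcal G$
\[
|T-\Theta|\le\varepsilon',\qquad|\partial_\mu T-\partial_\mu\Theta|\le\varepsilon'e^{2s|x_\mu|}/K .
\]
For small $\varepsilon'$, Lemma~\ref{lem:tails} then gives $|T|\le\varepsilon/2$ on $\mathcal G$ and $\|\mathbf 1_{\mathcal G}\sum y_\mu^{d-2}|\partial_\mu T|\,\|\le\varepsilon/2$. The same bounds hold for $T^j/j!$, since $|T|\le1$ on $\mathcal G$.

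\emph{Exact correction.} Give $m_r$ the weight $r$, and let $\mathcal A_w$ be the finite-dimensional space of polynomials of weight at most $w$. Both $\mathcal D$ and $\mathcal Q$ map $\mathcal A_{w+2}$ into $\mathcal A_w$. The finite sum
\[
\mathcal RF=\sum_{i\ge0}\frac{(-1)^i(m_2/2)^{i+1}}{(i+1)!}\,\mathcal D^iF
\]
maps $\mathcal A_w$ into $\mathcal A_{w+2}$, and $\mathcal D\mathcal RF=F$ by telescoping. Hence $(\mathcal D+K^{-1}\mathcal Q)\mathcal R=1+K^{-1}\mathcal Q\mathcal R$ is invertible on $\mathcal A_w$ for large $K$, with a bounded inverse. Starting from $E_0=0$, we can therefore solve
\[
(\mathcal D+K^{-1}\mathcal Q)E_j=E_{j-1}-K^{-1}\mathcal Q(T^j/j!),\qquad j=1,\dots,d/2,
\]
with all $E_j$ in a fixed space $\mathcal A_w$ and with coefficients of order $1/K$. Then $T_j=T^j/j!+E_j$ satisfies $\Delta T_j=T_{j-1}$ exactly.

Finally, for a fixed polynomial $F$ in the $m_r$, we have $\partial_\mu F=K^{-1}\sum_rr\,x_\mu^{r-1}\partial F/\partial m_r$. Thus $F$ and $\sum y_\mu^{d-2}|\partial_\mu F|$ are bounded in $L^4(p)$ uniformly in $K$. The contributions of $E_j$, and those of $T^j/j!$ outside $\mathcal G$, therefore vanish uniformly as $K\to\infty$. We fix $K$ large enough.
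\end{proof}

The last step is close in spirit to Fisher's unbiased estimators of cumulants \cite{fisher}. The lemma lets us complete a polynomial to a harmonic one at little cost. If $f$ has degree at most $d$ and does not involve the particles in $B$, then
\begin{equation}
h_B[f]=\sum_{j=0}^{d/2}(-1)^j\,T_j(x_B)\,\Delta^jf
\label{eq:extension}
\end{equation}
is harmonic, because its Laplacian telescopes and $\Delta^{d/2+1}f=0$.

\subsection{Units and non-degeneracy}

We choose the unit of time so that $\sum_\mu a_\mu=N$. This replaces $\Lambda$ and $D_\pm$ with other constants. We then set
\[
C_0=2+dk\Lambda^2,\qquad C_1=\sqrt{2kd^3},\qquad C_2=1+\sqrt{dk},\qquad\delta=\frac1{8C_0^2C_1C_2}.
\]
Next, we choose the unit of length. For $\ell\ge1$, the distribution of $x/\ell$ is a steady state of $\ell^{-d}V(\ell\,\cdot)$ with medium $\ell^{-d}\hat D(\ell\,\cdot)$. This map keeps the $a_\mu$ fixed and shrinks the other coefficients, so it does not affect $d$, $k$, $\Lambda$, or $\delta$. By Eq.~\eqref{eq:moments}, a constant $\ell$ ensures that, in the new units,
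\begin{equation}
\|x^\alpha\|\le\frac{\delta^2}{2\,d!}\qquad\text{for every monomial of degree $1$ to $d$.}
\label{eq:units}
\end{equation}
We assume this from now on, and we apply the previous lemmas in the new units. Coefficients in the two systems of units differ by a factor of at most $\ell^d$.

\begin{lemma}\label{lem:nondeg}
In a steady state of $V\in\mathcal V$, every polynomial $P$ of degree at most $d$ satisfies $|P|_2\le\delta|P|_1+C\|P\|$.
\end{lemma}

\begin{proof}
Write $P=\sum_\alpha\theta_\alpha x^\alpha$, and assume $|P|_1=1$. Any derivative $Q=\partial^\alpha P$ has $|Q|_1\le d!$. Since $|\partial_\mu V|_1\le dk\Lambda$, Eq.~\eqref{eq:moments} gives $\|\mathcal LQ\|\le C$. From $\av{\mathcal L(Q^2)}=0$ we obtain
\[
D_-\|\nabla Q\|^2\le-\av{Q\,\mathcal LQ}\le C\|Q\| .
\]
Iterating, and using $\|P\|\le C$, we find $\|\partial^\alpha P\|\le C\|P\|^{2^{-d}}$ for all $\alpha$.

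The constant term of $\partial^\alpha P$ is $\alpha!\,\theta_\alpha$, and by Eq.~\eqref{eq:units} the remaining terms have norm at most $\delta^2/2$. Therefore,
\[
|P|_2^2\le\max_\alpha|\theta_\alpha|\le\delta^2/2+C\|P\|^{2^{-d}} .
\]
Either $|P|_2\le\delta$, or $\|P\|$ is at least a positive constant. In the second case $|P|_2\le1\le C\|P\|$.
\end{proof}

\subsection{Stability of the harmonic equations}

For $W\in\mathcal P$, define the norm
\[
\|W\|_*=\Big(\sum_\mu|\partial_\mu W|_1^2\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\|W\|_*\le C_1|W|_2\qquad\text{if $W$ is $2k$-sparse.}
\label{eq:sparse}
\end{equation}

We now fix the test functions. The number $\varepsilon$, which determines $K$ and the $T_j$, and an integer $J$ will be chosen below as constants. Split the particles into blocks of size $2JK$, ignoring a remainder. Let $\mathcal H$ be the family of all $h_B[x^\alpha]$, where $B$ is a set of $K$ particles within one block and $x^\alpha\in\mathcal P$ is a monomial that avoids $B$. This family does not depend on $V$ or $p$. It has at most $CN^d$ members, each with bounded degree, bounded coefficients, and at most $K+d$ variables. Set
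\[
\rho(W)=\max_{h\in\mathcal H}\big|\av{\nabla W\cdot\nabla h}\big| .
\]
This is a seminorm, and $\rho(V)=0$ by Eq.~\eqref{eq:harmonic}.

\begin{proposition}\label{prop:stability}
There are constants $\varepsilon$, $J$, and $N_0$ such that the following holds for $N\ge N_0$, in the units chosen above and in every steady state of $V\in\mathcal V$. If the trap coefficients $w_\mu$ of $W\in\mathcal P$ sum to zero, then
\begin{equation}
|W|_2\le\frac{\|W\|_*}{4C_1C_2}+C\sqrt N\,\rho(W).
\label{eq:stability}
\end{equation}
\end{proposition}

\begin{proof}
Until $\varepsilon$ is chosen, $C$ does not depend on it.

\emph{Choice of the thermometer.} Let $u=\|W\|_*/\sqrt N$. At most $N/4$ particles have $|\partial_\mu W|_1>2u$. For $N\ge2JK$, the blocks cover at least $N/2$ particles, so some block contains $JK$ particles with $|\partial_\mu W|_1\le2u$. For these, $|w_\mu/a_\mu|\le\Lambda u$. Dividing $[-\Lambda u,\Lambda u]$ into $J$ equal intervals, we find a set $B$ of $K$ such particles and a number $c$, with $|c|\le\Lambda u$, such that
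\[
|w_\mu-ca_\mu|\le\Lambda^2u/J\qquad(\mu\in B).
\]
Put $U=W-cV$. Then $\rho(U)=\rho(W)$ and $\|U\|_*\le C_0\|W\|_*$, while $|\partial_\mu U|_1\le C_0u$ for $\mu\in B$.

We can write $\partial_\mu U=d\,(w_\mu-ca_\mu)x_\mu^{d-1}+P_\mu$, with $\deg P_\mu\le d-2$. Equations~\eqref{eq:T} and \eqref{eq:moments} give, for $j\ge1$,
\begin{equation}
\|\nabla U\cdot\nabla T_j\|\le\varepsilon C_0u+C_\varepsilon u/J\le C\varepsilon u ,
\label{eq:blind}
\end{equation}
where we have chosen $J\ge C_\varepsilon/\varepsilon$.

\emph{Choice of the test function.} Let $f$ be obtained from $U$ by deleting the monomials that involve $B$, and let $h=h_B[f]$. We have
\[
|f|_1\le\sum_\mu|\partial_\mu U|_1\le C_0\sqrt N\,\|W\|_*=C_0Nu .
\]
As $h$ is linear in $f$, this gives $|\av{\nabla U\cdot\nabla h}|\le C_0\sqrt N\,\|W\|_*\,\rho(W)$. On the other hand,
\begin{equation}
\nabla U\cdot\nabla h=|\nabla U|^2-\nabla U\cdot\nabla(U-f)+\sum_{j\ge1}(-1)^j\Big[T_j\,\nabla U\cdot\nabla\Delta^jf+(\nabla U\cdot\nabla T_j)\,\Delta^jf\Big].
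\label{eq:expand}
\end{equation}
We bound the means of the three kinds of corrections, using Eq.~\eqref{eq:moments} and the Cauchy--Schwarz inequality.

First, $|U-f|_1\le KC_0u$ and $\|\nabla U\|\le C\|W\|_*$. The first correction is thus at most $CK\|W\|_*^2/\sqrt N$. This is at most $C\varepsilon\|W\|_*^2$ for $N\ge K^2/\varepsilon^2$.

Second, $|\nabla U\cdot\nabla\Delta^jf|_1\le C\sum_\mu|\partial_\mu U|_1^2\le C\|W\|_*^2$, and $\|T_j\|\le\varepsilon$. The second correction is at most $C\varepsilon\|W\|_*^2$.

Third, $\|\Delta^jf\|\le CNu$. By Eq.~\eqref{eq:blind}, the last correction is at most $C\varepsilon Nu^2=C\varepsilon\|W\|_*^2$.

Averaging Eq.~\eqref{eq:expand}, we obtain
\[
\|\nabla U\|^2\le C\varepsilon\|W\|_*^2+C_0\sqrt N\,\|W\|_*\,\rho(W),
\]
and hence $\|\nabla U\|\le C\sqrt\varepsilon\,\|W\|_*+C\sqrt{N/\varepsilon}\;\rho(W)$.

\emph{From forces to coefficients.} We apply Lemma~\ref{lem:nondeg} to each $\partial_\mu U$ and use Minkowski's inequality:
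\[
|U|_2\le\Big(\sum_\mu|\partial_\mu U|_2^2\Big)^{1/2}\le\delta\|U\|_*+C\|\nabla U\| .
\]
We now fix $\varepsilon$ small enough to get $|U|_2\le2C_0\delta\|W\|_*+C\sqrt N\rho(W)$. This also fixes $K$, $J$, and $N_0$.

The trap coefficients of $U$ sum to $-cN$, so $|c|\sqrt N\le|U|_2$. Since $|V|_2\le\Lambda\sqrt{kN}$, we get $|W|_2\le(1+\Lambda\sqrt k)|U|_2\le C_0|U|_2$. Equation~\eqref{eq:stability} follows from the definition of $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The statement does not depend on the units. Let $V'\in\mathcal P$ be $k$-sparse and satisfy Eq.~\eqref{eq:harmonic}. Choose $c$ so that the trap coefficients of $W=V'-cV$ sum to zero. Then $W$ is $2k$-sparse and $\rho(W)=0$. Equations~\eqref{eq:sparse} and \eqref{eq:stability} give $|W|_2\le|W|_2/4$, so $W=0$. This proves (a).

In (b), $V'$ satisfies Eq.~\eqref{eq:harmonic}, because $\hat D'$ is bounded and $p$ has all moments. Thus $V'=cV$, and the finite signed measure $(\hat D'-c\hat D)p$ has zero Laplacian. Its Fourier transform is continuous and vanishes away from the origin. Hence the measure is zero.
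\end{proof}

\section{Inference from snapshots}

So far, we assumed that $p$ is known. We now show that the hidden environment costs only a constant factor in the number of observations.

\begin{theorem}\label{thm:sample}
Consider potentials $V\in\mathcal V$ with $\sum_\mu a_\mu=N$. There is a constant $C$ such that the following holds for $N\ge C$ and $n\ge C\log N$.
\begin{enumerate}
\item[(a)] There is an estimator $\tilde V$, based on $n$ independent samples of $p$ and on the values of $(d,k,\Lambda,D_\pm)$, such that, for every $V$ and every steady state $p$ of $V$,
\[
\frac1N|\tilde V-V|_2^2\le C\,\frac{\log N}{n}
\]
with probability at least $1-1/N$. It is computed by solving $O(\log n)$ convex quadratic programs of size $N^{O(d)}$.
\item[(b)] For every estimator there is a $V$ such that, with the constant environment $D=D_+$, the left-hand side is at least $\log N/(Cn)$ with probability at least $1/2$.
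\end{enumerate}
\end{theorem}

Suppose that all non-zero coefficients of $V$ have magnitude at least $g$, and keep those of $\tilde V$ that exceed $g/2$. By (a), at most $CN\log N/(g^2n)$ monomials are misclassified. A number of snapshots logarithmic in $N$ thus gives the network up to $\eta N$ errors, for any fixed $\eta>0$, and a number of order $N\log N/g^2$ gives all of it.

\begin{proof}[Proof of (a)]
We work in the units of Eq.~\eqref{eq:units}. For $h\in\mathcal H$ and each monomial $x^\beta\in\mathcal P$, the variable $\nabla x^\beta\cdot\nabla h$ has variance at most $C$. We estimate its mean by the median of means. With failure probability $\zeta$, this estimator has error at most a universal multiple of $\sqrt{\mathrm{Var}\cdot\log(1/\zeta)/n}$, provided $n\gtrsim\log(1/\zeta)$ \cite{lugosi}. There are at most $CN^{2d}$ variables. Hence, with probability at least $1-1/N$, all errors are at most $C\sqrt{\log N/n}$, and we work on this event.

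Let $\tilde\rho$ be defined like $\rho$, with the estimated means. Only monomials that share a variable with $h$ contribute to the term indexed by $h$. Therefore,
\[
|\tilde\rho(Q)-\rho(Q)|\le\eta:=C\sqrt{\log N/n}\qquad\text{whenever }\max_\mu|\partial_\mu Q|_1\le dk\Lambda .
\]
Let $\mathcal K$ be the polytope of all $Q\in\mathcal P$ that obey this bound on $|\partial_\mu Q|_1$, have trap coefficients summing to $N$, and satisfy $\tilde\rho(Q)\le\eta$. Then $V\in\mathcal K$, and $\rho(Q-V)\le2\eta$ for all $Q\in\mathcal K$.

We combine this constraint, in the style of the Dantzig selector \cite{candes}, with iterative hard thresholding \cite{blumensath}. Order the monomials of $\mathcal P$ by the magnitude of their coefficients $\theta_\alpha$ in $Q$, breaking ties in a fixed way. Let $\Pi Q$ retain a monomial if, for each of its variables, it is among the first $k$ monomials containing that variable. Then $\Pi Q$ is $k$-sparse.

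If a monomial $x^\alpha$ of $V$ is discarded, it is outranked by $k$ monomials that share a given variable with it. One of them, $x^\beta$, is absent from $V$. Thus $|\theta_\alpha|\le|\theta_\beta|$, and $\theta_\beta$ is a coefficient of $Q-V$. Each $\beta$ serves at most $dk$ monomials $\alpha$, so
\begin{equation}
|\Pi Q-V|_2\le C_2\,|Q-V|_2 .
\label{eq:threshold}
\end{equation}

Start from $V_0=0$. Let $Q_t$ minimize $\|Q-V_t\|_*^2$ over $\mathcal K$, and set $V_{t+1}=\Pi Q_t$. Write $e_t=|V_t-V|_2$. Since $V\in\mathcal K$, Eq.~\eqref{eq:sparse} gives
\[
\|Q_t-V\|_*\le2\|V_t-V\|_*\le2C_1e_t .
\]
By Eqs.~\eqref{eq:stability} and \eqref{eq:threshold}, $e_{t+1}\le e_t/2+C\sqrt N\eta$. As $e_0\le C\sqrt N$, the iterate with $t=\lceil\log_2n\rceil$ is the required estimator.
\end{proof}

\begin{proof}[Proof of (b)]
We use Fano's inequality \cite{cover}, as is customary for graphical models \cite{santhanam}. Let $m=\lfloor N/2\rfloor$ and $0<g\le1$. For a permutation $\pi$ of $\{1,\dots,m\}$, set
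\[
V_\pi=\sum_\mu x_\mu^d+g\sum_{\mu\le m}x_\mu x_{m+\pi(\mu)} .
\]
The Boltzmann distribution of $V_\pi$ factorizes over pairs. Its Kullback--Leibler divergence from the one with $g=0$ is therefore at most $Cmg^2$.

At most $2^mm^{m/2}$ permutations differ from a given one in fewer than $m/2$ places. For large $m$, we can thus select $m^{m/4}$ permutations that differ pairwise in at least $m/2$ places. Their potentials satisfy $|V_\pi-V_{\pi'}|_2^2\ge mg^2$. By Fano's inequality, any rule identifies $\pi$ incorrectly with average probability at least
\[
1-\frac{Cnmg^2+\log2}{(m/4)\log m}.
\]
This exceeds $1/2$ when $g^2$ is a small constant times $\log N/n$. An estimate with $|\tilde V-V_\pi|_2^2<mg^2/4$ would identify $\pi$, which proves the claim.
\end{proof}

\section{Disentangling in small systems}

\subsection{A medium that imitates an interaction}

The condition on $N$ in Theorem~\ref{thm:exact} cannot be removed. With two particles, even the presence of an interaction may be undecidable from $p$.

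\begin{proposition}\label{prop:two}
There are numbers $\beta,b>0$ such that $p\propto\exp[-(x_1^2+x_2^2)^3]$ is a steady state of both
\[
V_0=\sum_{\mu=1}^2\Big(\frac83x_\mu^6-4\beta x_\mu^4+bx_\mu^2\Big)\qquad\text{and}\qquad V_1=V_0+(x_1^2+x_2^2)^2,
\]
with smooth media bounded between two positive numbers. The particles do not interact under $V_0$, whereas $V_1$ contains the coupling $2x_1^2x_2^2$.
\end{proposition}

\begin{proof}
Put $t=x_1^2+x_2^2$ and $H=x_1^4-6x_1^2x_2^2+x_2^4$. The polynomial $H$ is harmonic, and $|H|\le t^2$. Write $p=\varphi(t)\propto e^{-t^3}$. A direct expansion gives
\[
V_0=\Phi(t)+(t-\beta)H,\qquad\Phi(t)=\tfrac53t^3-3\beta t^2+bt .
\]
We must solve $\Delta(\hat Dp)+\nabla\cdot(p\nabla V_0)=0$, and we try
\[
\hat Dp=\int_t^\infty\Phi'(v)\varphi(v)\,dv+F(t)H .
\]
The first term cancels the contribution of $\Phi$. Moreover,
\[
\Delta(FH)=4H(tF''+5F'),\qquad\nabla\cdot\big(p\nabla[(t-\beta)H]\big)=4H\psi,\qquad\psi=5\varphi+(3t-2\beta)\varphi' .
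\]
It remains to solve $(t^5F')'=-t^4\psi$. Integration by parts gives $\int_0^\infty t^4\psi=\int_0^\infty(8\beta t^3-10t^4)\varphi$, and we choose $\beta>0$ so that this vanishes. Then
\[
F'(t)=-\int_0^1v^4\psi(tv)\,dv=t^{-5}\int_t^\infty v^4\psi(v)\,dv
\]
is smooth at $t=0$, and $F'\sim-3\varphi$ as $t\to\infty$. Taking $F(\infty)=0$, we have $F\sim\varphi/t^2$, so $|FH|\le(1+o(1))\varphi$. Meanwhile, $\int_t^\infty\Phi'\varphi\sim\frac53\varphi$.

Thus, for $b=0$, the function $\hat D$ is smooth, bounded, and larger than $1/2$ outside a compact set. The term $bt$ adds to it the positive bounded function $b\,\varphi^{-1}\int_t^\infty\varphi$. For large $b$, $\hat D$ is therefore bounded away from zero. Passing from $V_0$ to $V_1$ adds the positive bounded function $\varphi^{-1}\int_t^\infty2v\varphi(v)\,dv$.
\end{proof}

\subsection{Discrete-state environments}

No such imitation of a confining polynomial is possible for the jump environments of Refs.~\cite{prl,pre}, at any switching rates. In this subsection the interactions need not be sparse, and they may have the same degree as the traps. The argument only uses extreme tails, and it gives no rate of estimation.

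\begin{proposition}\label{prop:markov}
Let $N\ge1$, and let $V$ and $V'$ be polynomials of degree at least two whose leading forms are positive away from the origin. Drive each through Eq.~\eqref{eq:langevin} with its own irreducible finite-state Markov environment, independent of the noise and with positive diffusion coefficients. Let $D_*$ and $D'_*$ be the largest ones. If the stationary distributions of $x$ coincide, then $V/D_*-V'/D'_*$ is constant.
\end{proposition}

\begin{proof}
Here constants may depend on the two models. We may assume $V\ge1$. By Euler's identity for the leading form, there is $c>0$ such that $|\nabla V|^2/V\ge c\,(1+|\Delta V|)$ outside a ball.

For an upper bound, take $F=\chi(V)$ with $\chi'(v)=e^{v/D_*}v^{-m}$. Since $\hat D\le D_*$, for large $m$ we have
\[
\mathcal LF\le\hat D\,\chi'(V)\big(\Delta V-m|\nabla V|^2/V\big)\le C-\chi'(V).
\]
Equation~\eqref{eq:lyapunov} gives $\av{e^{V/D_*}V^{-m}}<\infty$.

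For a lower bound, let $p_*$ be the stationary density in a state with diffusion coefficient $D_*$, and let $w$ be the exit rate of that state. This density is smooth by elliptic regularity. The inflow from other states is non-negative, so $u=p_*e^{V/D_*}$ satisfies
\[
(\mathcal L_*-w)u\le0,\qquad\mathcal L_*=D_*\Delta-\nabla V\cdot\nabla .
\]
The strong maximum principle gives $u>0$. For large $m'$, outside a ball,
\[
(\mathcal L_*-w)V^{-m'}\ge V^{-m'}\Big[m'\,\frac{|\nabla V|^2-D_*|\Delta V|}{V}-w\Big]>0 .
\]
Choose $c'>0$ with $u\ge c'V^{-m'}$ on this ball. The function $u-c'V^{-m'}$ cannot have a negative minimum outside it, and its lower limit at infinity is non-negative. Hence $p\ge p_*\ge c'V^{-m'}e^{-V/D_*}$ everywhere.

We combine the lower bound for each model with the upper bound for the other. With $P=V/D_*-V'/D'_*$, we find $\int e^{|P|}(1+|x|)^{-M}dx<\infty$ for some $M$. A non-constant polynomial grows at least linearly in magnitude along some open cone, so $P$ is constant.
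\end{proof}

\section{Conclusions}

In this work, we proved that a hidden, shared, bounded diffusivity can be separated exactly from sparse polynomial interactions in large systems with stiff traps. The stationary distribution fixes the potential and the effective medium up to the unit of time. The couplings can be estimated at the same rate as in a constant environment. Thus, in this class, information interference reflects a limitation of the mutual information as a summary of the data, and not a loss of information about the forces.

The size of the system is the resource that makes this possible. Two particles can be deceived by a medium. Among many particles, however, there are always enough similar traps to build a thermometer, even though none of them is calibrated in advance.

Our results have clear limits. The threshold $N_0$ and the constants are not explicit, and the proof makes them very large, because the thermometer relies on rare displacements. We recover the effective medium $\hat D$, not the law of the process $D(t)$. Interactions of the same degree as the traps are covered only for finite-state Markov environments, and non-conservative forces are not covered. It would be valuable to remove these restrictions, and to determine how small a system can be before the harmonic equations cease to identify it.

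\begin{thebibliography}{99}
\bibitem{hilfinger} A. Hilfinger and J. Paulsson, Proc. Natl. Acad. Sci. USA \textbf{108}, 12167 (2011).
\bibitem{schneidman} E. Schneidman, M. J. Berry, R. Segev, and W. Bialek, Nature \textbf{440}, 1007 (2006).
\bibitem{prl} G. Nicoletti and D. M. Busiello, Mutual information disentangles interactions from changing environments, Phys. Rev. Lett. \textbf{127}, 228301 (2021).
\bibitem{pre} G. Nicoletti and D. M. Busiello, Mutual information in changing environments: non-linear interactions, out-of-equilibrium systems, and continuously-varying diffusivities, arXiv:2204.01644.
\bibitem{active} G. Nicoletti and D. M. Busiello, Information interference driven by environmental activity, arXiv:2410.06057.
\bibitem{marchetti} A. Marchetti, D. M. Busiello, and G. Nicoletti, Emergence of information interference in stochastic systems with non-diagonal noise and switching environments, arXiv:2605.13556.
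\bibitem{liu} H. Liu and Z. Liu, Inversions of stochastic processes from ergodic measures of nonlinear SDEs, arXiv:2512.01307.
\bibitem{schwank} R. Schwank and M. Drton, Non-parametric recovery of causal diffusion mechanisms from steady-state observations, arXiv:2606.30467; Fingerprints of feedback cycles in stationary diffusions, arXiv:2611.11288.
\bibitem{guan} V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger, and E. Robeva, Gradient-flow SDEs have unique transient population dynamics, arXiv:2505.21770.
\bibitem{vuffray} M. Vuffray, S. Misra, A. Lokhov, and M. Chertkov, in \emph{Advances in Neural Information Processing Systems 29} (2016).
\bibitem{klivans} A. Klivans and R. Meka, in \emph{58th IEEE Symposium on Foundations of Computer Science} (2017).
\bibitem{hansen} L. P. Hansen and J. A. Scheinkman, Econometrica \textbf{63}, 767 (1995).
\bibitem{hyvarinen} A. Hyv\"arinen, J. Mach. Learn. Res. \textbf{6}, 695 (2005).
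\bibitem{isakov} V. Isakov, \emph{Inverse Source Problems} (American Mathematical Society, 1990).
\bibitem{ruelle} D. Ruelle, Commun. Math. Phys. \textbf{50}, 189 (1976).
\bibitem{fisher} R. A. Fisher, Proc. London Math. Soc. (2) \textbf{30}, 199 (1930).
\bibitem{lugosi} G. Lugosi and S. Mendelson, Found. Comput. Math. \textbf{19}, 1145 (2019).
\bibitem{candes} E. Cand\`es and T. Tao, Ann. Statist. \textbf{35}, 2313 (2007).
\bibitem{blumensath} T. Blumensath and M. E. Davies, Appl. Comput. Harmon. Anal. \textbf{27}, 265 (2009).
\bibitem{cover} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory} (Wiley, 2006).
\bibitem{santhanam} N. P. Santhanam and M. J. Wainwright, IEEE Trans. Inf. Theory \textbf{58}, 4117 (2012).
\end{thebibliography}

\end{document}
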